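# The Exact Memory Complexity of Online Exp-Concave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In Online eXp-concave Optimization (OXO), Online Newton Step (ONS) attains $O(d\log T)$ regret by carrying a $d\times d$ matrix through all $T$ rounds. We determine how many bits this guarantee requires, including the leading constant. For 1-Lipschitz, $\alpha$-exp-concave losses on the unit ball with $T^{-1/2}\le\alpha\le1$, the answer is
$$M^\star=\frac d2\log_2T+\frac12\Big\lfloor\frac{(d+1)^2}{4}\Big\rfloor\log_2(\alpha^2T),$$
up to an additive $O(d^2\log(2d\log T))$. A randomized variant of ONS, called PackONS, attains this bound. No learner does better against an adaptive environment, even with unlimited computation. The threshold is sharp: for fixed $d$ and $\alpha$, giving up any constant fraction of $M^\star$ makes the regret polynomial in $T$. When $d\to\infty$ and $T$ is superpolynomial in $d$, a memory of $\beta d^2\log_2T$ bits permits logarithmic regret if $\beta>1/8$ and forces regret $T^{(1-8\beta)/3-o(1)}$ if $\beta<1/8$. The same constant governs proper least squares and logistic regression. The order $d^2\log T$ remains necessary for $O(d\log T)$ regret even for improper learners facing oblivious environments.

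## 1 Introduction

Online Convex Optimization (OCO) models a learner that repeatedly commits to a decision and then observes a convex loss. Online Gradient Descent (OGD) guarantees $O(\sqrt T)$ regret while storing one vector [Zinkevich, 2003]. Many losses in regression, classification and investment are also exp-concave. For these, ONS lowers the regret to $O(d\log T)$ [Hazan et al., 2007].

ONS obtains this improvement from the matrix of past gradient outer products, which costs both time and space. The running time has been reduced by OQNS [Mhammedi and Gatmiry, 2023], LightONS [Wang et al., 2026] and Normalized ONS [Bai et al., 2026], all of which keep the matrix. Sketched methods keep only a low-rank part of it [Luo et al., 2016; Wang et al., 2026], and their regret grows with the discarded spectrum.

This leaves a basic question: *how much of the past must a learner remember to achieve logarithmic regret?* Memory has to be measured in bits, since one real number can encode a whole matrix. We answer the question in every dimension.

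**Related work.** There are two relevant lines of research.

*(i) Offline optimization.* Woodworth and Srebro [2019] asked how memory trades against oracle calls, and Marsden et al. [2022] proved the first superlinear memory bound. Menart et al. [2026] show that nearly optimal query complexity requires $\tilde\Omega(d^2)$ bits. For feasibility problems, Blanchard [2024] shows that deterministic algorithms with $d^{2-\Omega(1)}$ bits need $(1/\epsilon)^{\Omega(1)}$ queries, and Yu and Blanchard [2026] treat exponentially small $\epsilon$. On the algorithmic side, for each $p\le d$, Blanchard et al. [2023] use $O(\frac{d^2}{p}\log\frac1\epsilon)$ bits and $O(\frac dp\log\frac1\epsilon)^p$ queries. Offline, then, memory can be divided by any constant at a polynomial cost in $d\log(1/\epsilon)$. We show that the analogous statement fails online.

*(ii) Learning from streams.* Space bounds are known for solving a regression problem at the end of a stream [Clarkson and Woodruff, 2009; Dagan et al., 2019], for Gaussian regression [Sharan et al., 2019; OpenAI, 2026], and for prediction with experts [Peng and Rubinstein, 2023].

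To our knowledge, neither line gives a regret lower bound that reaches order $d^2\log T$ bits, or a leading constant for OXO.

**Table 1.** Memory and regret for $\alpha=1$. The last three rows take $d\to\infty$ and $\log T/\log d\to\infty$, with fixed $0<\beta<1/8$.

| Learner | Memory | Regret |
|---|---|---|
| OGD | $d$ reals | $O(\sqrt T)$ |
| ONS, OQNS, LightONS | $\Theta(d^2)$ reals | $O(d\log T)$ |
| LightONS.Sketch | $O(d'd)$ reals | $O(d'\log T)$ + sketching error |
| PackONS (this paper) | $(\frac18+o(1))d^2\log T$ bits | $O(d\log T)$ |
| PackONS (this paper) | $\beta d^2\log T$ bits | $\le T^{(1-8\beta)/2+o(1)}$ |
| Every learner (this paper) | $\beta d^2\log T$ bits | $\ge T^{(1-8\beta)/3-o(1)}$ |

**Contributions.**

- **A memory-optimal algorithm.** PackONS uses $M^\star+O(d^2\log(2d\log T))$ bits and has regret $O(\frac d\alpha\log T)$ with high probability (Theorem 1).
- **A matching lower bound.** Any learner with regret at most $\rho/\alpha$ needs $M^\star-O(d^2\log(2d\rho))$ bits (Theorem 2). Thus quadratically many bits do not suffice at long horizons.
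- **Consequences in other settings.** The constant $1/8$ also applies to generalized linear losses and is a lower bound for full-matrix comparator adaptivity (Theorem 3). Oblivious environments still require $\Omega(d^2\log T)$ bits for $O(d\log T)$ regret (Theorem 4).

**Outline.** Section 2 fixes the model. Sections 3 and 4 give the algorithm and the lower bound. Section 5 treats other settings, and Section 6 lists what remains open. The appendices contain the proofs.

## 2 Preliminaries

**Notations.** We write $\log$ for $\log_2$, $\mathcal B$ for the Euclidean unit ball, and $\mathbf 1_i$ for the $i$-th basis vector. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_A^2=x^\top Ax$. The projection onto $\mathcal X$ in $\|\cdot\|_A$ is $\Pi^A_{\mathcal X}$. It does not increase the $A$-distance to any point of $\mathcal X$. Put $q_d=\lfloor(d+1)^2/4\rfloor$. Throughout, $T\ge2$, and implied constants are absolute unless $d$ is declared fixed.

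### 2.1 Problem Setting

In round $t$, the learner plays $x_t\in\mathcal X$ and the environment responds with a loss $f_t$. The regret against $u\in\mathcal X$ is $\mathrm{Reg}_T(u)=\sum_{t=1}^T(f_t(x_t)-f_t(u))$. We rescale the usual assumptions as follows.

**Assumption 1 (domain).** $\mathcal X\subseteq\mathcal B$ is nonempty, convex and compact.

**Assumption 2 (losses).** Each $f_t$ is differentiable, $\|\nabla f_t\|\le1$ on $\mathcal X$, and $e^{-\alpha f_t}$ is concave on $\mathcal X$, where $T^{-1/2}\le\alpha\le1$.

An *$M$-bit learner* carries a state in $\{0,1\}^M$ between rounds. It computes $x_t$ from this state, and computes the next state from this state and $f_t$. As in Marsden et al. [2022] and Blanchard [2024], space used within a round is not counted. The environment may choose $f_t$ after seeing $x_t$. Against a deterministic learner, this is no stronger than fixing the losses in advance.

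Our lower bounds let the learner read the entire loss function, the round number and an unlimited private random string. They concern $\mathbb E\,\mathrm{Reg}_T(u)$ for a fixed $u$. Our algorithm uses only $\nabla f_t(x_t)$ and fresh coins. Its guarantee holds for all $u$ simultaneously, even if the environment sees all past coins.

### 2.2 Important Progress

ONS maintains $A_t=A_0+\sum_{s\le t}\nabla f_s(x_s)\nabla f_s(x_s)^\top$ and takes projected steps along $-A_t^{-1}\nabla f_t(x_t)$. Its analysis uses the following curvature inequality, stated here in our normalization.

**Lemma 1** (Hazan et al., 2007, Lemma 3, with the constants of Wang et al., 2026, Lemma 1). *Under Assumptions 1 and 2, let $0<\gamma\le\alpha/4$ and $r_t(u)=\gamma\nabla f_t(x_t)^\top(x_t-u)$. For all $u\in\mathcal X$, we have $|r_t(u)|\le1/2$ and*
$$2\gamma\,(f_t(x_t)-f_t(u))\le2r_t(u)-r_t(u)^2 .$$

## 3 Our Algorithm: PackONS

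The state of ONS describes an ellipsoid. PackONS stores this ellipsoid coarsely and keeps it fixed for an epoch. It records the changes during the epoch in the ellipsoid's own coordinates.

### 3.1 Packing an Ellipsoid

Two principal axes need a precise relative orientation only when their lengths differ greatly. The most expensive ellipsoids have about half their axes long and half short. The next lemma makes this count precise and includes the center.

**Lemma 2.** *Let $0<\eta\le1/2$ and $\lambda\ge2$. Given $\frac12I\preceq A\preceq\lambda I$ and $c_0\in\mathcal B$, a procedure $\mathrm{Pack}(A,c_0)$ computes, in $O(d^3)$ operations, a pair $(R,c)$ with*
$$(1-\eta)A\preceq R^\top R\preceq A,\qquad\|R(c-c_0)\|\le\eta .$$
*The pair can be stored in $\frac{q_d}2\log\lambda+O(d^2\log(d/\eta)+d\log\log(2\lambda))$ bits.*

The proof, in Appendix A.1, combines pivoted Cholesky factorization with successive rounding in the style of Babai [1986].

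### 3.2 Deferring the Curvature Updates

Let $\mathrm{rd}_\Delta$ round each entry at random to one of the two adjacent multiples of $\Delta$, preserving its mean. Symmetric matrices are rounded symmetrically. Set
$$\phi=\frac1{16d},\quad K=64\sqrt d,\quad\eta=\frac1{4K^2},\quad\Lambda=\ln(12d^2T^3),\quad\epsilon=\Big(\frac{\eta}{8d(K^2+\Lambda)}\Big)^2,\quad\lambda=2+\gamma^2T .$$
For a $(d+1)\times(d+1)$ matrix $H$, let $\bar H$ be its top-left $d\times d$ block.

> **Algorithm 1: PackONS**
>
> **Input:** $0<\gamma\le\alpha/4$. **State:** $(R,c)=(I,0)$, $s=0$, $H=0$.
>
> For $t=1,\dots,T$:
> 1. Let $A=R^\top R$ and $o=\Pi^A_{\mathcal X}[c]$. Play $x_t=\Pi^A_{\mathcal X}[o+R^{-1}s]$.
> 2. Let $e_t=R(x_t-o)$, $w_t=\gamma R^{-\top}\nabla f_t(x_t)$ and $h_t=(-w_t,\;w_t^\top e_t)\in\mathbb R^{d+1}$.
> 3. *Ordinary round.* If $\|e_t\|\le K$ and $\operatorname{tr}\bar H+\|w_t\|^2\le1$, set
> $$s\leftarrow\mathrm{rd}_{\epsilon/\sqrt T}(e_t-w_t),\qquad H\leftarrow\mathrm{rd}_\epsilon(H+h_th_t^\top).$$
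> 4. *Closing round.* Otherwise, with $v=R(u-o)$, define
> $$F(u)=\|v-e_t\|^2+(v,1)^\top(H+h_th_t^\top)(v,1),\qquad A'=\tfrac12\nabla^2F .$$
> Set $(R,c)\leftarrow\mathrm{Pack}\big((1-\phi)A'+\phi I,\ \arg\min_{\mathcal X}F\big)$, $s\leftarrow0$ and $H\leftarrow0$.

An *epoch* consists of consecutive ordinary rounds followed by a closing round. The algorithm aborts, and thereafter plays a fixed point, if an entry of $H$ exceeds $4K^2$ in magnitude, if $A'\not\succ0$, or if the input to Pack is out of range. The memory bound therefore holds on every run.

**Theorem 1.** *Under Assumptions 1 and 2, PackONS uses at most*
$$\frac d2\log T+\frac{q_d}2\log(2+\gamma^2T)+O\big(d^2\log(2d\log T)\big)$$
*bits. With probability at least $1-1/T$, all $u\in\mathcal X$ satisfy*
$$\mathrm{Reg}_T(u)\le\frac{40d}{\gamma}\ln\Big(2+\frac{\gamma^2G_T}{d}\Big),\qquad G_T=\sum_{t=1}^T\|\nabla f_t(x_t)\|^2 .$$
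*In particular, $\gamma=\alpha/4$ gives regret $O(\frac d\alpha\log T)$ with $M^\star+O(d^2\log(2d\log T))$ bits.*

The proof is in Appendix A.2. Since regret never exceeds $2T$, failure adds at most 2 to its expectation.

**The role of shrinking.** Packing errors grow with the distance to the comparator, and the environment can cause many closing rounds by pushing the iterate away from $o$. The factor $1-\phi$ pays for both effects. It releases a fraction of the potential at each closing round. If the iterate has moved a distance $K$, every comparator is far from one end of that move, and the released potential exceeds the cost of the epoch.

**Remark 1.** The test $\|e_t\|\le K$ adapts the deferral idea of Wang et al. [2026] to a moving ellipsoid. Golovin et al. [2013] used randomized rounding to save memory in first-order online learning. Counting rare updates by determinant growth follows Abbasi-Yadkori et al. [2011].

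## 4 A Matching Lower Bound

Low regret requires a learner to move. Simchowitz [2020], building on Altschuler and Talwar [2018], showed that regret plus movement can be of order $T^{1/3}$. Wang et al. [2026] connect this result to the tightness of their projection count. We turn this movement into a memory requirement by forcing it to occur along a hidden subspace. Using a hidden matrix as a barrier follows Marsden et al. [2022].

### 4.1 Tracking a Walk on a Hidden Subspace

Choose integers $1\le k\le d$ and $1\le n\le T/d$, and a number $0<\mu\le1/8$. Put
$$m=d-k,\qquad\xi=\tfrac1{20}\sqrt{n/T},\qquad\tau=4n\mu\xi/d .$$
Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^k$. Draw the entries of $C\in\mathbb R^{k\times m}$ and $b\in\mathbb R^k$ independently and uniformly from $[-\frac1{4d},\frac1{4d}]$. Independently, draw $p_0$ uniformly from $\xi\mathbb Z^m\cap[-\frac1{4d},\frac1{4d}]^m$.

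Divide time into $J=\lfloor T/((m+1)n)\rfloor$ *tests*, possibly with rounds left over. Each test consists of windows $0,\dots,m$, each of length $n$. A walk $p_t$ starts at $p_0$. At the start of each window $j\ge1$, it moves by $\pm\xi\mathbf 1_j$ with a fresh uniform sign. It stops permanently once $\|p_t-p_0\|\ge1/4$. The *target* is $u_t=(p_t,Cp_t+b)$, and the comparator is $u=u_T$.

After seeing $x_t$, the environment selects $g_t$ by the first applicable rule, using the smallest eligible index:

- **(a)** If coordinate $i$ of $x_t''-Cx_t'-b$ exceeds $\tau$ in magnitude and has sign $\sigma$, set $g_t=\frac\sigma{16}(-C_i,\mathbf 1_i)$, where $C_i$ is row $i$ of $C$.
- **(b)** If coordinate $j$ of $x_t'-p_t$ exceeds $\xi/(4d)$ in magnitude and has sign $\sigma$, set $g_t=\sigma\mu(\mathbf 1_j,0)$.
- **(c)** Otherwise set $g_t=0$.

Call this the *affine environment*. The *linear environment* is the same with $b=0$. In both, $\|g_t\|\le1/8$ and $\Gamma_t:=g_t^\top(x_t-u_t)\ge0$. Also $u_t\in\mathcal B$, because $\|p_t\|\le0.55$, $\|C\|\le1/8$ and $\|b\|\le1/4$.

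Rule (b) charges the learner for failing to follow the walk. Rule (a) is its only source of information about $(C,b)$, and each use is costly. A learner that avoids both charges for a whole test must have stored the subspace beforehand.

**Lemma 3.** *Consider an $M$-bit learner with decisions in $\mathbb R^d$ whose feedback is a fixed function of $(x_t,g_t)$. Let*
$$P=\begin{cases}2^Mn\,(8d\xi)^d(32n\mu)^{k(m+1)}&\text{in the affine environment},\\ 2^{M+m}n\,(64n\mu)^{km}&\text{in the linear environment}.\end{cases}$$
*If $P\le1/4$, then $\mathbb E\sum_t\Gamma_t\ge\mu\sqrt{nT}/(320d^2)$.*

### 4.2 The Memory Threshold

The target is a martingale, so $\Gamma_t$ has the same expectation as the linearized regret against the final target $u$. The large gradients of rule (a) are orthogonal to the target's motion, so that motion incurs little curvature penalty. These two facts yield the lower bound, proved in Appendix B.

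**Theorem 2.** *Let $\mathcal X=\mathcal B$ and $\rho\ge1$. Suppose an $M$-bit learner guarantees $\mathbb E\,\mathrm{Reg}_T(u)\le\rho/\alpha$ for every $u\in\mathcal B$ and every environment satisfying Assumption 2. Then*
$$M\ge M^\star-O\big(d^2\log(2d\rho)\big).$$
*If moreover $\rho\le\alpha^2T$, then*
$$M\ge M^\star-\frac{3q_d+d+2}{2}\log\rho-O\big(d^2\log(2d)\big).\tag{1}$$

**Corollary 1.** *Let $\alpha=1$ and $\mathcal X=\mathcal B$.*

*(i) Fix $d$ and put $c_d=(d+q_d)/2$. Logarithmic regret is attainable with $c_d\log T+O(\log\log T)$ bits. For any fixed $0<\delta\le c_d$, every learner with $(c_d-\delta)\log T$ bits has worst-case regret $\Omega(T^{2\delta/(3q_d+d+2)})$.*

*(ii) Let $d\to\infty$, $\log T/\log d\to\infty$ and $M=\beta d^2\log T$, with $\beta>0$ fixed. If $\beta>1/8$, the minimax regret is $O(d\log T)$. If $\beta<1/8$, it lies between $T^{(1-8\beta)/3-o(1)}$ and $T^{(1-8\beta)/2+o(1)}$.*

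For $d=1,2,3,4,5$, the constants $c_d$ are $1,\,2,\,\frac72,\,5,\,7$.

**Remark 2.** The construction explains the formula. For $\alpha=1$, the learner needs the $km$ slopes and the $m$ coordinates of the walk to accuracy about $T^{-1/2}$, and the $k$ offsets to accuracy about $T^{-1}$. This takes $\frac12(km+m+2k)\log T$ bits, whose maximum over $k+m=d$ is $c_d\log T$.

## 5 Applications to Various Problems

Proofs for this section are in Appendix C.

### 5.1 Generalized Linear Losses and Comparator Adaptivity

**Theorem 3.** *Let $d\ge2$ and $1\le\rho\le T$. Suppose an $M$-bit learner plays $x_t\in\mathbb R^d$, observes $g_t\in\mathcal B$, and guarantees*
$$\mathbb E\sum_{t=1}^T\big(g_t^\top(x_t-u)-(g_t^\top u)^2\big)\le\rho$$
*for every $u\in\mathcal B$ and every environment. Then*
$$M\ge\tfrac12\lfloor d^2/4\rfloor\log(T/\rho^3)-\log\rho-O(d^2\log d).$$

Consider the regime of Corollary 1(ii). Fix a convex $\psi$ with $\psi'(0)=a>0$ and $\psi''\le L$ on $[-1,1]$, and put $\nu=\min\{1,2a/L\}$. For $g,x,u\in\mathcal B$, convexity and Taylor's theorem give
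$$\psi(\nu g^\top x)-\psi(\nu g^\top u)\ge a\nu\big(g^\top(x-u)-(g^\top u)^2\big).$$
Hence a proper learner, which commits to $x_t$ before seeing the feature, needs $(\frac18-o(1))d^2\log T$ bits for $T^{o(1)}$ regret with loss $\psi$. This covers the square and logistic losses, for which Theorem 1 matches the bound after rescaling.

The same lower bound applies to any guarantee of the form $\sqrt{Q\sum_t(g_t^\top u)^2}+Q$ for linear losses with $Q=T^{o(1)}$, such as that of Cutkosky and Orabona [2018]. Indeed, this expression is at most $\sum_t(g_t^\top u)^2+5Q/4$.

### 5.2 Memory-Efficient OXO

A sketch of rank $d'=o(d)$ with $O(\log T)$-bit entries occupies $o(d^2\log T)$ bits. In the regime of Corollary 1(ii), any learner with that much memory has worst-case regret at least $T^{1/3-o(1)}$. A polynomial sketching error in the bound for LightONS.Sketch is therefore unavoidable, whatever sketch is used.

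### 5.3 Oblivious Environments and Improper Learners

In online least squares, an improper learner sees $a_t\in\mathcal B$ before predicting $\hat y_t$. It then observes $y_t\in\{\pm1\}$. Its regret is $\sum_t((\hat y_t-y_t)^2-(a_t^\top u-y_t)^2)$.

**Theorem 4.** *Let $d\ge2$, $T\ge(2d)^{12}$ and $1\le M\le d^2\log T/80$. There is a distribution over comparators $u\in\mathcal B$ and sequences fixed in advance on which every $M$-bit improper learner has*
$$\mathbb E\,\mathrm{Reg}_T(u)=\Omega\Big(d\log T\cdot\min\Big\{d,\ \frac{d^2\log T}{M}\Big\}\Big).$$

Thus, as $d$ grows, $O(d\log T)$ regret requires $\Omega(d^2\log T)$ bits in this model too.

## 6 Conclusion

Logarithmic regret in OXO costs $M^\star$ bits, up to an additive $O(d^2\log(2d\log T))$. This determines the leading constant whenever $\log T/\log(2d)\to\infty$ and $\alpha$ is fixed.

Three questions remain open. First, our regret exponents below the threshold, $(1-8\beta)/3$ and $(1-8\beta)/2$, do not match. Second, PackONS is randomized, and deterministic learners might need a larger constant. Third, against oblivious environments we determine only the order of the memory that randomized learners need for $O(d\log T)$ regret.

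## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 2

Run Cholesky factorization, always pivoting on the largest remaining diagonal entry. After permuting coordinates, $A=LDL^\top$, where $L$ is unit lower triangular, $|L_{ij}|\le1$, and $\lambda\ge D_1\ge\dots\ge D_d\ge1/2$. Put $\theta=\eta/(5d)$. Round each $D_j$ down to an integer power $\tilde D_j$ of $1+\theta$. The rounded pivots remain ordered and lie in $[1/4,\lambda]$.

For $i>j$, let $\theta_{ij}=\theta(\tilde D_i/\tilde D_j)^{1/2}\le\theta$. Modify column $j$ of $L$ as follows. For $i=j+1,\dots,d$ in order, add a multiple of the original column $i$, with coefficient at most $\theta_{ij}$ in magnitude, so that entry $(i,j)$ lands in $\theta_{ij}\mathbb Z$. This leaves the entries above row $i$ unchanged. The resulting matrix $\tilde L$ has entries of magnitude at most 2, and
$$\tilde L\tilde D^{1/2}=L\tilde D^{1/2}(I+E),\qquad|E_{ij}|\le\theta,\qquad\|E\|\le d\theta .$$
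Set $R^\top=\tilde L\tilde D^{1/2}/(1+d\theta)$. Then
$$A\succeq R^\top R\succeq\frac1{1+\theta}\Big(\frac{1-d\theta}{1+d\theta}\Big)^2A\succeq(1-\eta)A .$$
Define $c$ by rounding each coordinate of $Rc_0$ to $\theta\mathbb Z$ and calling the result $Rc$. The error is at most $\theta\sqrt d\le\eta$.

The permutation and pivots take $O(d\log(d/\eta)+d\log\log(2\lambda))$ bits. Given these, $\tilde L_{ij}$ has $O(\theta^{-1}(\tilde D_j/\tilde D_i)^{1/2})$ possible values, and $(Rc)_j$ has $O(\theta^{-1}(d\tilde D_j)^{1/2})$ possible values. These entries therefore take at most
$$\frac12\sum_{j=1}^d(d+2-2j)\log\tilde D_j+O(d^2\log(d/\eta))$$
bits. The positive coefficients sum to $d+(d-2)+\dots=q_d$. The remaining terms contribute at most $O(d^2)$, since $\tilde D_j\ge1/4$. ∎

### A.2 Proof of Theorem 1

In an ordinary round, write the new value of $s$ as $e_t-w_t+\zeta_t$.

**Memory.** The diagonal of $H$ is nonnegative, so ordinary rounds have $\|w_t\|\le1$. Thus $\|s\|\le K+2$ always. Since $o\in\mathcal X$, also $\|e_t\|\le K+2$. Storing $s$ takes $\frac d2\log T+O(d\log(K/\epsilon))$ bits, and storing $H$ takes $O(d^2\log(K/\epsilon))$ bits. Since $\log(K/\epsilon)=O(\log(2d\log T))$, Lemma 2 gives the stated total.

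**Rounding errors.** We claim that, with probability at least $1-1/T$, the following hold for every initial segment of the ordinary rounds of every epoch, where $H$ is the value at the end of the segment:
$$\sum\|w_t\|^2\le2,\qquad\Big\|H-\sum h_th_t^\top\Big\|\le\eta,\tag{2}$$
$$\Big\|\sum\zeta_t\Big\|\le\eta,\qquad\Big|\sum\zeta_t^\top(e_t-w_t)\Big|\le\eta,\qquad\sum\|\zeta_t\|^2\le\eta .\tag{3}$$

Set all increments and errors to zero outside ordinary rounds. When an entry of $H$ receives an increment $a_t$, its rounding error $\chi_t$ is conditionally centered, with $|\chi_t|\le\epsilon$ and conditional variance at most $\epsilon|a_t|$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $\exp(\pm\chi_t/\sqrt\epsilon-|a_t|)$ is at most 1. On any fixed time interval, Markov's inequality then gives
$$\Big|\sum\chi_t\Big|\le\sqrt\epsilon\Big(\sum|a_t|+\Lambda\Big)\tag{4}$$
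except with probability $2e^{-\Lambda}$.

With the same failure probability each, Azuma's inequality bounds a coordinate of $\sum\zeta_t$ by $\epsilon\sqrt{2\Lambda}$ and the middle expression in (3) by $(K+1)\epsilon\sqrt{2d\Lambda}$. There are at most $T^2$ intervals and $6d^2$ such events per interval, so all hold with probability at least $1-1/T$. Together with $\sum\|\zeta_t\|^2\le d\epsilon^2$, they imply (3).

Let $W=\sum\|w_t\|^2$. The test in line 3 and (4) give
$$W-\sqrt\epsilon\,(W+d\Lambda)\le\operatorname{tr}\bar H\le1+d\epsilon,$$
so $W\le2$. Since $|a_t|\le(1+K^2)\|w_t\|^2$, each entry of $H$ has error at most $4\sqrt\epsilon(K^2+\Lambda)=\eta/(2d)$. This proves (2), and shows that $H$ does not overflow.

From now on assume (2) and (3). The rest of the argument is deterministic. Treat round $T$ as a closing round, which changes no decision.

**Matrix bounds.** Let $z_t=\gamma\nabla f_t(x_t)$. We show by induction that each epoch starts with
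$$\tfrac12I\preceq A\preceq2I+\sum_{\text{earlier }t}z_tz_t^\top .\tag{5}$$
Let $Z=\sum z_tz_t^\top$ over the epoch, including its closing round. By (2),
$$(1-\eta)(A+Z)\preceq A'\preceq(1+\eta)(A+Z).$$
Put $A''=(1-\phi)A'+\phi I$, and note that $\eta\le\phi/8$. Then $A''\preceq(1-\phi/2)(A+Z)+\phi I$, which preserves the upper bound in (5). Also $(1-\eta)A''\succeq\frac12(1-\eta)^2(1+\phi)I\succeq\frac12I$. Thus Pack applies, the algorithm does not abort, and the next matrix $A^+$ satisfies (5). Moreover,
$$A^+\succeq(1-2\phi)(A+Z).\tag{6}$$

**Counting epochs.** Let $N_1$ count the epochs that close with $\|e_t\|>K$. Let $N_2$ count the other epochs that fail the trace test. Only the last epoch can be of neither kind. By (6),
$$\det A^+\ge\tfrac78\Big(1+\sum\|w_t\|^2\Big)\det A,$$
where the sum includes the closing round. In an epoch of the second kind, this sum is at least $1-d\eta\ge1/2$. The determinant then grows by a factor of at least $21/16\ge8/7$. Starting from $A=I$, (5) and the AM–GM inequality give
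$$N_2-N_1\le8d\ln(2+\gamma^2G_T/d).\tag{7}$$

**Regret within an epoch.** Take any $u\in\mathcal X$. Let $v=R(u-o)$, and let $e$ be the value of $e_t$ in the closing round. Note that $r_t(u)=w_t^\top(e_t-v)=h_t^\top(v,1)$. Define
$$V=\|v\|^2,\qquad U=\|v-e\|^2+\sum_{t\in\text{epoch}}r_t(u)^2 .$$
In an ordinary round, the projection property gives
$$\|e_{t+1}-v\|^2\le\|e_t-v\|^2-2r_t(u)+\|w_t\|^2+2\zeta_t^\top(e_t-w_t-v)+\|\zeta_t\|^2 .$$
The first $e_t$ of the epoch is zero. Sum this inequality, and use (2), (3), $2\|v\|\le V+1$, and $2r_t(u)\le1$ for the closing round. This yields
$$\sum_{t\in\text{epoch}}\big(2r_t(u)-r_t(u)^2\big)\le(1+\eta)V-U+4 .\tag{8}$$

**Passing to the next epoch.** By (2) and $\|e\|\le K+2$,
$$|F(u)-U|\le\eta(\|v\|^2+1)\le2\eta U+\eta(2\|e\|^2+1)\le2\eta U+1 .$$
In particular, $F\ge-1$ on $\mathcal X$. For $c_0=\arg\min_{\mathcal X}F$, first-order optimality gives
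$$\|u-c_0\|_{A'}^2\le F(u)-F(c_0)\le(1+2\eta)U+2 .$$
Let $V^+$ be the next epoch's value of $V$. By Lemma 2, the projection property and $\|u-c_0\|\le2$,
$$V^+\le(\|u-c_0\|_{A''}+\eta)^2\le(1+\eta)\|u-c_0\|_{A''}^2+\eta+\eta^2\le(1-\phi/2)U+3 .$$
Hence $(1+\phi/4)V^+\le(1-\phi/4)U+4$, and the right side of (8) is at most
$$(1+\phi/4)(V-V^+)-\tfrac\phi8(V+U)+8 .$$
If $\|e\|>K$, then $V+U\ge\|e\|^2/2$, so $\frac\phi8(V+U)\ge16$.

Sum over epochs. The initial $V$ is at most 1, so Lemma 1 and (7) give
$$2\gamma\,\mathrm{Reg}_T(u)\le2+8(N_1+N_2+1)-16N_1\le10+64d\ln(2+\gamma^2G_T/d).$$
This implies the stated bound. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 3

Fix the learner's random string, which is independent of the environment's random choices. Say that a test is *passed* if the walk takes all its $m$ steps, rule (a) is never used, and every window contains a round of type (c). We first show that each test is passed with probability at most $P$.

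Describe a passed test by three items: the first round $t_0$ of type (c) in window 0, the learner's state at the start of that round, and the $m$ signs of the steps. There are at most $n2^{M+m}$ descriptions.

A description determines $x_{t_0}$. It therefore determines $p_{t_0}$, which is the point of $\xi\mathbb Z^m$ nearest to $x'_{t_0}$, and all later positions of the walk in the test. Rules (b) and (c) depend only on $x_t'$ and $p_t$. We can thus simulate the rest of the test without knowing $(C,b)$.

Let $x_{(j)}$ be the first simulated decision of type (c) in window $j$, and discard descriptions for which some window has none. For a fixed description, these points and the decoded position $\hat p$ are deterministic. Passing with that description requires
$$p_{t_0}=\hat p,\qquad\|x_{(j)}''-Cx_{(j)}'-b\|_\infty\le\tau\quad(j=0,\dots,m).\tag{9}$$

The matrix with rows $x'_{(j)}-x'_{(j-1)}$ differs from $\operatorname{diag}(\pm\xi)$ by at most $\xi/(2d)$ in each entry. Its singular values are therefore at least $\xi/2$, and its determinant has magnitude at least $(\xi/2)^m$. The matrix with rows $(x'_{(j)},1)$ has the same determinant up to sign. For $m=0$, both determinants are 1.

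In the affine environment, each row $(C_i,b_i)$ has density at most $(2d)^{m+1}$. It satisfies its constraints in (9) with probability at most
$$(4d\tau)^{m+1}(2/\xi)^m\le\xi\,(32n\mu)^{m+1}.$$
The displacement $p_{t_0}-p_0$ is independent of $p_0$, so $\Pr[p_{t_0}=\hat p]\le(4d\xi)^m$. The $k$ rows and the walk are independent. Multiplying these bounds and summing over descriptions gives at most $P$.

In the linear environment, subtract consecutive constraints in (9). Each row $C_i$ satisfies the resulting constraints with probability at most $(8d\tau)^m(2/\xi)^m=(64n\mu)^m$. This again gives $P$.

Next, $\mathbb E\|p_T-p_0\|^2\le Jm\xi^2\le1/400$, so the walk stops with probability at most $1/25$. Suppose it never stops and a given test is not passed. Then either rule (a) is used, or some window consists of $n$ rounds of type (b). In both cases the test contributes at least $\tau/16=n\mu\xi/(4d)$ to $\sum_t\Gamma_t$. If $P\le1/4$, this happens with probability at least $1/2$. Since $J\ge T/(2dn)$,
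$$\mathbb E\sum_t\Gamma_t\ge\frac{T\mu\xi}{16d^2}=\frac{\mu\sqrt{nT}}{320d^2}.\qquad∎$$

### B.2 Proof of Theorem 2

Use the affine environment with $k=\lfloor(d+1)/2\rfloor$, so that $k(m+1)=q_d$. Take
$$f_t(x)=\psi\big(g_t^\top(x-x_t)\big),\qquad\psi(r)=r+2\alpha r^2 .$$
On $\mathcal B$, the argument of $\psi$ lies in $[-1/4,1/4]$. There $\psi'\in[0,2]$ and $\psi''=4\alpha\ge\alpha(\psi')^2$, so Assumption 2 holds.

Write $g_t^\top(x_t-u)=\Gamma_t+Y_t$, where $Y_t=g_t^\top(u_t-u)$. Condition on the learner's random string, on $(C,b)$, and on the walk up to time $t$. Then $g_t$ and $\Gamma_t$ are fixed, and $Y_t$ has mean zero by the martingale property. Under rules (a) and (c) we have $Y_t=0$, and under rule (b) we have $|Y_t|\le\mu$. Since $0\le\Gamma_t\le1/4$,
$$\mathbb E\,\mathrm{Reg}_T(u)=\mathbb E\sum_t\big(\Gamma_t-2\alpha\Gamma_t^2-2\alpha Y_t^2\big)\ge\frac12\,\mathbb E\sum_t\Gamma_t-2\alpha\mu^2T .\tag{10}$$
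Each realization of $(C,b)$ and the walk defines a deterministic environment and a fixed comparator. The left side of (10) is therefore at most $\rho/\alpha$.

Put $\kappa=\alpha^2T\in[1,T]$, and choose
$$\mu=\tfrac18\min\{1,\sqrt{\rho/\kappa}\},\qquad n=\Big\lceil\frac{1280^2d^4\rho^2}{\kappa\mu^2}\Big\rceil=\Theta\big(d^4\max\{\rho,\rho^2/\kappa\}\big).$$
If $n>T/d$, then $M^\star\le\frac12(d+q_d)\log(dn)$, and the claimed bounds are nonpositive for suitable absolute constants. So assume $n\le T/d$.

If $P\le1/4$, Lemma 3 and (10) give expected regret at least $2\rho/\alpha-\rho/(32\alpha)$, a contradiction. Hence $P>1/4$, that is,
$$M>d\log\frac1{8d\xi}+q_d\log\frac1{32n\mu}-\log n-2 .$$
If $\rho\le\kappa$, then $n=O(d^4\rho)$ and $n\mu=O(d^4\rho^{3/2}/\sqrt\kappa)$. Substitution gives (1), which also implies the first claim. If $\rho>\kappa$, then $n=O(d^4\rho^2)$ and $n\mu=O(d^4\rho^2/\sqrt\kappa)$, and substitution gives the first claim. ∎

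### B.3 Proof of Corollary 1

Let $\rho$ be the larger of 1 and the learner's worst-case expected regret. If $\rho>T$, the lower bounds are immediate. Otherwise they follow by rearranging (1), using $q_d=(1+o(1))d^2/4$ in part (ii).

The logarithmic upper bounds are Theorem 1 with $\gamma=1/4$. For $\beta<1/8$, fix $0<\beta'<\beta$ and take $\gamma=\frac14T^{-(1-8\beta')/2}$. The memory is $(\beta'+o(1))d^2\log T$ and the regret is $T^{(1-8\beta')/2+o(1)}$. Let $\beta'$ increase to $\beta$. ∎

## Appendix C. Proofs for Section 5

### C.1 Proof of Theorem 3

Use the linear environment with $k=\lceil d/2\rceil$, so that $km=\lfloor d^2/4\rfloor$. Choose $\mu$ and $n$ as in Appendix B.2 with $\kappa=T$. As before, the claim is trivial if $n>T/d$.

Since $b=0$, rule (a) gives $g_t^\top u=0$. Thus $\sum_t(g_t^\top u)^2\le\mu^2T=\rho/64$. The martingale property gives $\mathbb E\,g_t^\top(x_t-u)=\mathbb E\,\Gamma_t$. If $P\le1/4$, Lemma 3 gives $\mathbb E\sum_t\Gamma_t\ge4\rho$, contradicting the guarantee. So $P>1/4$. Substituting $n=O(d^4\rho)$ and $n\mu=O(d^4\rho^{3/2}/\sqrt T)$ proves the claim. ∎

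### C.2 Proof of Theorem 4

The proof is an indexing argument, of the kind standard in streaming lower bounds. Put $k=\lceil d/2\rceil$ and $m=\lfloor d/2\rfloor$, and let
$$J=\min\Big\{m,\Big\lfloor\frac{km\log T}{16M}\Big\rfloor\Big\},\qquad\ell=\lfloor m/J\rfloor,\qquad n=\lfloor T/(Jk)\rfloor .$$
Since $km\ge d^2/5$, we have $J\ge1$.

Draw a $k\times J\ell$ matrix $C$ with independent uniform entries in $[-1/d,1/d]$. Split its columns into $J$ blocks of size $\ell$, and choose an independent uniform index $\iota_j$ in each block $j$. Set $v=\frac1{2d}\sum_j\mathbf 1_{\iota_j}$ and $u=(-Cv,v)\in\mathcal B$. Unused coordinates are zero.

Let $C^{>j}$ be $C$ with its first $j$ blocks set to zero. In phase $j=1,\dots,J$, present each feature $\frac12(\mathbf 1_i,C_i^{>j})$, $i\le k$, exactly $n$ times. Labels are conditionally independent signs with mean $a_t^\top u$. Any leftover rounds have zero features. The expected regret in each round is $\mathbb E(\hat y_t-a_t^\top u)^2$. The vector of label means in phase $j$ is
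$$\vartheta=-\frac1{4d}\sum_{j'\le j}C\mathbf 1_{\iota_{j'}}\in[-\tfrac12,\tfrac12]^k .$$

Let $S$ consist of the learner's state at the start of phase $j$, its random string, the indices $\iota_1,\dots,\iota_j$, and all blocks of $C$ except block $j$. The index $\iota_j$ is independent of $C$ and of everything that precedes the phase. The columns of block $j$ are independent. Hence, given the other items in $S$, the state carries on average at most $(M\ln2)/\ell$ nats about the selected column. In terms of differential entropy,
$$\mathsf h(\vartheta\mid S)\ge k\ln\frac1{2d^2}-\frac{M\ln2}{\ell}.$$

Let $\mathbf y$ be the labels of the phase. Their empirical means estimate each coordinate of $\vartheta$ with mean squared error at most $1/n$, so $\mathsf h(\vartheta\mid S,\mathbf y)\le\frac k2\ln(2\pi e/n)$. Using $n\ge2T/d^2$, $T\ge(2d)^{12}$ and $\ell\ge m/(2J)$, we obtain
$$I(\vartheta;\mathbf y\mid S)\ge\frac k2\ln\frac n{8\pi ed^4}-\frac{M\ln2}\ell\ge\frac k4\ln T-\frac k8\ln T=\frac k8\ln T .$$

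The KL divergence between random signs with means $a,a'\in[-\frac12,\frac12]$ is at most $\frac43(a-a')^2$. By the chain rule, the mutual information above is at most $4/3$ times the sum of the expected variances of the label means, each conditioned on $S$ and the earlier labels of the phase.

Every prediction in the phase is a function of $S$ and those earlier labels. Its expected regret is therefore at least the corresponding expected variance. Each phase thus contributes at least $\frac3{32}k\ln T$, and summing over the $J$ phases proves the theorem. ∎
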